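\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Qm}{Q_{\max}}
\newcommand{\Rt}{\tilde R_{\max}}
\newcommand{\be}{\overline\epsilon}

\title{A Short Finite-Sample Analysis for Decentralized Batch\\ Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
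Zhang, Yang, Liu, Zhang and Ba\c{s}ar bounded the error of decentralized fitted Q-iteration on a single mixing trajectory, both for a cooperative team and for two competing teams. We give one short proof of both bounds, with their explicit constants. Disagreement among the agents is treated as a bounded perturbation of the labels in an ordinary regression, and is removed by completing a square. A single sublinear operator then propagates the regression errors. The only result imported from learning theory is Sauer's lemma. The argument also removes the number of agents from the effective dimension. Concentrability is measured in the supremum norm, as the original proof requires. We show that the bound fails under the second-moment definition printed in the original appendix, and give a version that holds under that definition.
\end{abstract}

\section{Introduction}

In decentralized batch multi-agent reinforcement learning (MARL), $N$ agents share a recorded trajectory but see only their own rewards. They can run fitted Q-iteration by solving each regression over a communication network. Since communication stops after finitely many rounds, they begin the next iteration with $N$ slightly different $Q$-functions. Zhang et al.~\cite{ZYLZB} proved that the loss of the resulting policy is at most the sum of an approximation error, an estimation error, a computation error, and a term that decays geometrically with the number of iterations.

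Their proof carries all $N$ local estimates through the statistical analysis. This calls for an averaged Bellman operator and for covering numbers of a loss class indexed by $N+1$ functions. Errors are propagated through upper and lower products of policy-dependent kernels. The argument is then repeated for games, where it uses seven families of opponent policies. The purpose of this paper is to show that none of these constructions is needed.

\medskip
\noindent\textbf{Main Contribution.}
We prove the cooperative and the competitive finite-sample theorems of \cite[Section 4]{ZYLZB} together (Corollary~\ref{cor:original}). Three observations shorten the proof. First, the averaged local targets are uniformly close to the targets formed from the exact minimizer of the previous regression. Least squares is stable under such a perturbation, even over a nonconvex class, so the local estimates never enter a concentration inequality. Second, the value of a matrix game is $1$-Lipschitz in its entries. One operator, the expected maximum over the next actions, therefore dominates both the error of the iterates and the loss of the output policy. Third, the same Lipschitz property lets us round function values on the sample and count the outcomes by Sauer's lemma. This replaces the chain of covering-number lemmas, Haussler's packing bound, and the two lemmas on mixing sequences that \cite{ZYLZB} takes from \cite{ASM}.

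The resulting bound is also sharper. For a class of pseudo-dimension $d$, the effective dimension is of order $d$ instead of $(N+1)d$. Improving this dependence on $N$ was left as future work in \cite{ZYLZB}.

\medskip
\noindent\textbf{Related Work.}
The original proof, which is the only earlier one we know, builds on \cite{MS,ASM} and, for games, on \cite{PSPP}. The closest simplification is that of Chen and Jiang~\cite{CJ}, who treat one agent, a finite class, independent data and a uniform concentrability bound. They obtain a faster rate in that setting. They control a difference of maxima by an auxiliary policy and recurse on the distance to $Q^*$. Our propagation argument is a pointwise form of that idea, combined with the classical bound on the loss of a greedy policy \cite{SY}. Related non-expansion arguments for games appear in \cite{LP,CZ}. The recent single-agent analysis \cite{HCK} allows adaptive data, with a fresh batch in each round. Apart from \cite{ZYLZB}, these works do not treat networked agents.

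The probabilistic ideas are classical. Symmetrization followed by counting goes back to Vapnik and Chervonenkis~\cite{VC}; see \cite{Pollard} for real-valued classes. Comparison of mixing and independent samples follows Yu~\cite{Yu}, in the interleaved form of \cite{KV}; see also \cite{BG}. Our stability step is a perturbed version of the usual basic inequality for least squares. What we add is its use to eliminate the local estimates, and the resulting unified proof.

\medskip
\noindent\textbf{Notation.}
We write $\|f\|_\nu$ for the $L^2(\nu)$ norm, $\mathcal P(\cA)$ for the distributions on $\cA$, and $a\vee b=\max\{a,b\}$. Inequalities between functions are pointwise. As in \cite{ZYLZB}, the suprema and selections that occur are taken to be measurable.

\section{Problem Formulation}

Team 1 has $N$ agents and a finite joint action set $\cA$. Team 2 has a finite joint action set $\cB$. Let $A=|\cA|$ and $B=|\cB|$. \emph{The cooperative setting is the case $B=1$}, so we treat only the game.

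Let $\cS$ be the state space and $\cX=\cS\times\cA\times\cB$. At $x=(s,a,b)$ the next state has law $P(\cdot\,|\,x)$, and we write $(Pv)(x)=\int v(s')P(ds'\,|\,x)$. Agent $i$ of Team 1 receives a random reward $r^i\in[-R_{\max},R_{\max}]$. The average $N^{-1}\sum_i r^i$ has mean $\overline r(x)$. Team 1 maximizes the expected sum of these averages, discounted by $\gamma\in(0,1)$, and Team 2 minimizes it. Put
\[
\Qm=R_{\max}/(1-\gamma),\qquad \Rt=(1+\gamma)\Qm+R_{\max}=2\Qm .
\]
For a bounded function $Q$ on $\cX$ and a team policy $\pi:\cS\to\mathcal P(\cA)$, define
\[
(V_\pi Q)(s)=\min_{b}\sum_a\pi(a\,|\,s)Q(s,a,b),\qquad VQ=\max_\pi V_\pi Q,\qquad \cT Q=\overline r+\gamma PVQ .
\]
We call $\pi$ \emph{greedy} for $Q$ if $V_\pi Q=VQ$. Let $Q^*$ be the minimax $Q$-function, and let $Q_\pi$ be the $Q$-function of $\pi$ against a best response. Both are bounded by $\Qm$, and they satisfy the standard relations \cite{Shapley,PSPP}
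\begin{equation}\label{eq:bellman}
Q^*=\cT Q^*,\qquad Q_\pi=\overline r+\gamma PV_\pi Q_\pi,\qquad Q_\pi\le Q^* .
\end{equation}
Averages, minima and maxima are $1$-Lipschitz in the maximum norm. Hence
\begin{equation}\label{eq:lip}
|V_\pi Q-V_\pi Q'|(s)\ \vee\ |VQ-VQ'|(s)\ \le\ \max_{a,b}|Q-Q'|(s,a,b).
\end{equation}

\section{Algorithms}

Both algorithms of \cite{ZYLZB} have the following form. The input is a trajectory $(x_t,s_{t+1})_{t=1}^T$ with $x_t=(s_t,a_t,b_t)$, a class $\cH$ of functions $\cX\to[-\Qm,\Qm]$, and initial estimates $Q_0^1,\dots,Q_0^N$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Agent $i$ samples its rewards along the trajectory and forms the targets $Y_t^i=r_t^i+\gamma(VQ_k^i)(s_{t+1})$.
\item A decentralized solver gives agent $i$ an approximation $Q_{k+1}^i$ of an exact minimizer
\begin{equation}\label{eq:fit}
Q_{k+1}\in\operatorname*{argmin}_{f\in\cH}\ \frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\big[Y_t^i-f(x_t)\big]^2 .
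\end{equation}
\end{enumerate}
The output is $\pi_K=N^{-1}\sum_i\pi^i$, where the team policy $\pi^i$ is greedy for $Q_K^i$. Given the trajectory, the reward vectors of one iteration are independent across $t$, with laws determined by $x_t$. For our proof it does not matter whether they are redrawn or reused in later iterations.

\section{Theoretical Results}

We work under the four assumptions of \cite{ZYLZB}.

\begin{assumption}[Capacity]\label{as:cap}
The subgraphs $\{(x,\tau):\tau\le f(x)\}$, $f\in\cH$, have VC-dimension $d<\infty$.
\end{assumption}

\begin{assumption}[Sample Path]\label{as:path}
The trajectory is generated by a behavior policy. The process $(x_t)$ is stationary with marginal $\nu$, and its mixing coefficients (Definition~\ref{def:mix}) satisfy $\beta_m\le\overline\beta\exp(-gm^\zeta)$ for some $\overline\beta,g,\zeta>0$.
\end{assumption}

\begin{assumption}[Concentrability]\label{as:conc}
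Fix a distribution $\mu$ on $\cX$. Let $\kappa(m)=\sup\|d\mu_m/d\nu\|_\infty$, where $\mu_m$ ranges over the laws on $\cX$ reached from $\mu$ in $m$ steps under sequences of team policies. For some $\phi<\infty$,
\[
(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}\kappa(m)\le\phi .
\]
\end{assumption}

The choice of norm needs a comment. The supremum norm is the one in \cite{MS}. It is also the one used in Step (iii) of the error propagation proof of \cite{ZYLZB}, where future distributions are dominated by $\kappa(m)\nu$. Appendix A of that paper, however, prints $\|d\mu_m/d\nu\|_\nu$. Proposition~\ref{prop:second} shows that the stated bound is false with this weaker coefficient, and that our proof then gives an $L^1(\mu)$ bound.

\begin{assumption}[Computation Error]\label{as:comp}
For $1\le k\le K$ and all $i$, we have $|Q_k^i-Q_k|\le\epsilon_k^i$ on $\cX$. We put $\be_k=[N^{-1}\sum_i(\epsilon_k^i)^2]^{1/2}$ and $\be=\max_{1\le k<K}\be_k$, an empty maximum being $0$.
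\end{assumption}

We will use that $N^{-1}\sum_i\epsilon^i_k\le\be_k$. We also take $d\ge1$. If $d=0$, then $\cH$ has one element, and Theorem~\ref{thm:prop} alone gives the bounds below without their estimation term.

\subsection{Cooperative and Two-team Competitive Batch MARL}

For $\delta\in(0,1]$ define
\begin{gather*}
C_0=\frac{2\gamma\sqrt\phi}{(1-\gamma)^2},\qquad E_0(\cH)=\sup_{h\in\cH}\inf_{f\in\cH}\|f-\cT h\|_\nu,\\
L=5d\log(2TAB)+\log\frac{8K}\delta,\qquad
\ell=1+\bigg\lceil\Big(\frac1g\log\frac{2KT\overline\beta}{\delta}\vee1\Big)^{1/\zeta}\bigg\rceil .
\end{gather*}

\begin{theorem}[Finite-sample Bound]\label{thm:main}
Under Assumptions \ref{as:cap}--\ref{as:comp}, with probability at least $1-\delta$,
\[
\|Q^*-Q_{\pi_K}\|_\mu\le
\underbrace{C_0E_0(\cH)}_{\text{Approximation}}
+\underbrace{C_0\Rt\Big(\frac{400L\ell}{T}\Big)^{1/4}}_{\text{Estimation}}
+\underbrace{2\gamma C_0\be+\frac{2\gamma\,\be_K}{1-\gamma}}_{\text{Computation}}
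+\frac{4\Qm\gamma^K}{1-\gamma}.
\]
\end{theorem}

\begin{proof}
We combine a deterministic statement and a statistical one, proved in \S\ref{sec:prop} and \S\ref{sec:step}.

\begin{theorem}[Error Propagation]\label{thm:prop}
Under Assumptions \ref{as:conc} and \ref{as:comp}, if $\rho\ge0$ and $\|Q_{k+1}-\cT Q_k\|_\nu\le\rho$ for $1\le k<K$, then
\[
\|Q^*-Q_{\pi_K}\|_\mu\le C_0\rho+\frac{2\gamma\,\be_K+4\Qm\gamma^K}{1-\gamma}.
\]
\end{theorem}

\begin{theorem}[One-step Error]\label{thm:step}
Under Assumptions \ref{as:cap}, \ref{as:path} and \ref{as:comp}, for each $1\le k<K$, with probability at least $1-\delta/K$,
\[
\|Q_{k+1}-\cT Q_k\|_\nu\le E_0(\cH)+2\gamma\,\be_k+\Rt(400L\ell/T)^{1/4}.
\]
\end{theorem}

Take a union bound over $k$ in Theorem~\ref{thm:step} and insert the result in Theorem~\ref{thm:prop}.
\end{proof}

The estimation term depends on the sizes of the teams only through $\log(AB)$.

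\subsection{The Bounds in Their Original Form}

The bounds of \cite{ZYLZB} are expressed through
\begin{gather*}
C=\frac{4\gamma\sqrt\phi}{\sqrt2(1-\gamma)^2},\qquad
E(\cH)=\sup_{h^1,\dots,h^N\in\cH}\ \inf_{f\in\cH}\Big\|f-\frac1N\sum_i\cT h^i\Big\|_\nu,\\
\Lambda=\frac{(N+1)d}2\log T+\log\frac{eK}\delta+\log(\Gamma\vee\overline\beta),\\
\Gamma=16\,[e(d+1)]^{N+1}(AB)^{Nd}\big[e(1+\gamma)/\sqrt2\big]^{(N+1)d}.
\end{gather*}
Here $\Lambda$ is the explicit value that their proof assigns to $\Lambda_T(\delta/K)$, with $\Gamma$ equal to their $C_1C_2^{V/2}$. Their statements abbreviate it as $K_1+K_2N$; replacing $\log(\Gamma\vee\overline\beta)$ by the larger $\log\Gamma+\log(\overline\beta\vee1)$ gives this form. The mixing rate $g$ is written $b$ in their bounds.

\begin{corollary}[Main Theorems of \cite{ZYLZB}]\label{cor:original}
Under Assumptions \ref{as:cap}--\ref{as:comp}, in both settings, with probability at least $1-\delta$,
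\begin{align*}
\|Q^*-Q_{\pi_K}\|_\mu\le{}& C\,E(\cH)+C\bigg\{\frac{\Lambda(\Lambda/g\vee1)^{1/\zeta}}{T/(2048\Rt^4)}\bigg\}^{1/4}\\
&+\sqrt2\gamma C\,\be+\frac{2\sqrt2\gamma}{1-\gamma}\,\be_K+\frac{4\sqrt2\,\Qm}{(1-\gamma)^2}\gamma^{K/2}.
\end{align*}
\end{corollary}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:prop}}\label{sec:prop}

For bounded $f\ge0$ on $\cX$, let
\[
(Mf)(x)=\int\max_{a,b}f(s',a,b)\,P(ds'\,|\,x).
\]
The operator $M$ is monotone, subadditive and positively homogeneous, and it fixes constants. Moreover, $(M^mf)(x)$ is the expectation of $f$ after $m$ steps from $x$, when the actions at step $j$ are chosen to maximize $M^{m-j}f$. Jensen's inequality and the definition of $\kappa$ therefore give
\begin{equation}\label{eq:transfer}
\|M^mf\|_\mu\le\sqrt{\kappa(m)}\,\|f\|_\nu\qquad(m\ge1).
\end{equation}

\noindent\textbf{Step (i): the iterates.}
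Put $\Delta_k=|Q_k-Q^*|$ and $\varrho_k=|Q_k-\cT Q_{k-1}|$. By \eqref{eq:bellman} and \eqref{eq:lip}, $\Delta_k\le\varrho_k+\gamma M\Delta_{k-1}$ for $k\ge2$. Since $\Delta_1\le2\Qm$,
\begin{equation}\label{eq:iterates}
\Delta_K\le\sum_{j=0}^{K-2}\gamma^jM^j\varrho_{K-j}+2\Qm\gamma^{K-1}.
\end{equation}

\noindent\textbf{Step (ii): the policy.}
Since $V_{\pi^i}Q_K^i=VQ_K^i$, two applications of \eqref{eq:lip} give
\[
(VQ^*-V_{\pi^i}Q^*)(s)\le2\max_{a,b}\Delta_K(s,a,b)+2\epsilon_K^i .
\]
A minimum of linear functions is concave, so $V_{\pi_K}Q^*\ge N^{-1}\sum_iV_{\pi^i}Q^*$. Thus the loss $D=Q^*-Q_{\pi_K}\ge0$ satisfies
\[
D=\gamma P(VQ^*-V_{\pi_K}Q^*)+\gamma P(V_{\pi_K}Q^*-V_{\pi_K}Q_{\pi_K})\le2\gamma(M\Delta_K+\be_K)+\gamma MD .
\]
As $D$ is bounded, iteration yields $D\le2\sum_{n\ge1}\gamma^n(M^n\Delta_K+\be_K)$.

\medskip
\noindent\textbf{Step (iii): the norm.}
Insert \eqref{eq:iterates}, take norms, and apply \eqref{eq:transfer}. At most $m$ pairs $n\ge1$, $j\ge0$ have $n+j=m$, so
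\[
\|D\|_\mu\le2\gamma\rho\sum_{m\ge1}m\gamma^{m-1}\sqrt{\kappa(m)}+\frac{2\gamma\,\be_K+4\Qm\gamma^K}{1-\gamma}.
\]
The weights $(1-\gamma)^2m\gamma^{m-1}$ sum to one. By Jensen's inequality the series is at most $\sqrt\phi/(1-\gamma)^2$. \qed

\subsection{Proof of Theorem \ref{thm:step}}\label{sec:step}

Rescale the rewards and all functions so that $\Qm=1/2$ and $\Rt=1$. Fix $k$, and let $Z_t=(x_t,N^{-1}\sum_ir^i_t,s_{t+1})$, with the rewards of iteration $k$. For $h\in\cH$ and $z=(x,r,s')$, put $y_h(z)=r+\gamma(Vh)(s')\in[-1/2,1/2]$. Let $\Psi$ consist of the $[0,1]$-valued functions
\[
z\mapsto[f(x)-y_h(z)]^2\quad\text{and}\quad z\mapsto|f(x)-h(x)|,\qquad f,h\in\cH .
\]
Write $\widehat\EE\psi=T^{-1}\sum_t\psi(Z_t)$, and let $\EE\psi$ be the integral of $\psi$ under the common law of the $Z_t$. We need one probabilistic fact, proved in \S\ref{sec:dev}.

\begin{lemma}[Uniform Deviation]\label{lem:dev}
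With probability at least $1-\delta/K$, every $\psi\in\Psi$ satisfies $|\widehat\EE\psi-\EE\psi|\le u:=5\sqrt{L\ell/T}$.
\end{lemma}

Work on this event, and put $h=Q_k$, $\hat f=Q_{k+1}$, $\eta=\gamma\be_k$ and $\rho(f)=\|f-\cT h\|_\nu$. Since $\rho(\hat f)\le1$, we may assume $\eta\le1$.

Let $Y_t=N^{-1}\sum_iY^i_t$. The objective in \eqref{eq:fit} differs from $T^{-1}\sum_t[f(x_t)-Y_t]^2$ by a term free of $f$, so $\hat f$ minimizes the latter. By \eqref{eq:lip}, $|Y_t-y_h(Z_t)|\le\eta$. For any $f\in\cH$, average the identity
\[
(\hat f-y_h)^2-(f-y_h)^2=(\hat f-Y)^2-(f-Y)^2+2(Y-y_h)(\hat f-f)
\]
over the sample to obtain
\[
\widehat\EE(\hat f-y_h)^2-\widehat\EE(f-y_h)^2\le2\eta\,\widehat\EE|\hat f-f| .
\]
All three functions lie in $\Psi$, so replacing $\widehat\EE$ by $\EE$ costs at most $2u+2\eta u\le4u$. The conditional mean of $y_h$ given $x$ is $\cT h$, so the left side becomes $\rho(\hat f)^2-\rho(f)^2$. On the right, $\EE|\hat f-f|\le\rho(\hat f)+\rho(f)$. Completing the square gives
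\[
[\rho(\hat f)-\eta]^2\le[\rho(f)+\eta]^2+4u,\qquad\text{hence}\qquad\rho(\hat f)\le\rho(f)+2\eta+2\sqrt u .
\]
Take the infimum over $f$, and note that $2\sqrt u=(400L\ell/T)^{1/4}$. \qed

\subsection{Proof of Lemma \ref{lem:dev}}\label{sec:dev}

\noindent\textbf{Step (i): independent samples.}
Suppose first that $Z_1,\dots,Z_n$ are i.i.d., where $1\le n\le T$, and let $W=\sup_{\psi\in\Psi}|\sum_{t\le n}(\psi(Z_t)-\EE\psi)|$. Take an independent copy $(Z'_t)$ and independent uniform signs $(\xi_t)$. For $\lambda>0$, Jensen's inequality and the symmetry of each pair $(Z_t,Z'_t)$ give
\begin{equation}\label{eq:sym}
\EE e^{\lambda W}\le\EE\sup_{\psi\in\Psi}\exp\bigg(\lambda\Big|\sum_{t\le n}\xi_t\big[\psi(Z_t)-\psi(Z'_t)\big]\Big|\bigg).
\end{equation}

Condition on both samples. The sum involves the values of $f$ and $h$ at no more than $2n(1+AB)\le4nAB$ points, namely $x$ and all $(s',a,b)$ for each observation $(x,r,s')$. Cut $[-1/2,1/2]$ into $n$ equal intervals by $n-1$ thresholds. Call two members of $\cH$ equivalent if their values lie in the same interval at each of these points. An equivalence class is determined by the trace of a subgraph on fewer than $4n^2AB$ pairs (point, threshold). By Sauer's lemma (Lemma~\ref{lem:sauer}), there are at most $(4n^2AB)^d\le(2TAB)^{2d}$ classes.

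Replace $f$ and $h$ by fixed representatives of their classes. This leaves at most $2(2TAB)^{4d}$ functions $\psi$. By \eqref{eq:lip}, it changes each of the $2n$ values of $\psi$ by at most $4/n$, and so changes the sum in \eqref{eq:sym} by at most $8$. Bound the remaining maximum by a sum, and use $e^{|w|}\le e^w+e^{-w}$ and $\EE e^{\lambda c\xi_t}=\cosh(\lambda c)\le e^{\lambda^2/2}$ for $|c|\le1$. We get
\[
\EE e^{\lambda W}\le4(2TAB)^{4d}\,e^{8\lambda+n\lambda^2/2}.
\]
Since $L\ge8\log2>5$, we have $8+\sqrt{2nL}\le5\sqrt{nL}$. Markov's inequality with $\lambda=\sqrt{2L/n}$ now gives
\begin{equation}\label{eq:iid}
\PP\big(W>5\sqrt{nL}\big)\le4(2TAB)^{4d}e^{-L}\le\frac\delta{2KT}.
\end{equation}

\noindent\textbf{Step (ii): the trajectory.}
Split $\{1,\dots,T\}$ into its nonempty residue classes $I$ modulo $\ell$. The pair $(x_t,s_{t+1})$ is a function of $(x_t,x_{t+1})$, so successive pairs in a class are separated by $\ell-1$ time steps. Apply \eqref{eq:tv} to detach these pairs one at a time. Their joint law is then within $|I|\beta_{\ell-1}$ of the i.i.d.\ law in total variation. Attaching the rewards applies the same Markov kernel to both laws, and so does not increase this distance.

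By the choice of $\ell$, $\beta_{\ell-1}\le\delta/(2KT)$. Hence \eqref{eq:iid} shows that, outside an event of probability at most $\sum_I(1+|I|)\delta/(2KT)\le\delta/K$, the centered sum over every class $I$ is at most $5\sqrt{|I|L}$ in absolute value, for all $\psi\in\Psi$. Adding the classes and using the Cauchy--Schwarz inequality,
\[
T\,|\widehat\EE\psi-\EE\psi|\le5\sqrt L\sum_I\sqrt{|I|}\le5\sqrt{L\ell T},
\]
which is the claim. \qed

\subsection{Proof of Corollary \ref{cor:original}}

We compare with Theorem~\ref{thm:main} term by term. We have $C=\sqrt2C_0$, so $2\gamma C_0=\sqrt2\gamma C$. Taking $h^1=\dots=h^N$ shows $E_0(\cH)\le E(\cH)$. The terms in $\be_K$ and $\gamma^K$ are no larger than their counterparts.

For the estimation term, $N,d\ge1$ gives $\Gamma\ge16(2AB)^d$, and therefore
\[
\Lambda\ge d\log(2TAB)+\log(8K/\delta),\qquad\Lambda\ge\log(2KT\overline\beta/\delta).
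\]
Thus $L\le5\Lambda$ and $\ell\le3w$, where $w=(\Lambda/g\vee1)^{1/\zeta}$. It follows that
\[
C_0^4\cdot400L\ell\le\tfrac14C^4\cdot6000\Lambda w\le C^4\cdot2048\Lambda w,
\]
as required. \qed

\section{Conclusions}

The finite-sample bounds for decentralized fitted Q-iteration follow from the Lipschitz property \eqref{eq:lip}, one perturbed least-squares inequality, and one uniform deviation bound that does not involve the network. The cooperative and competitive settings need no separate treatment. We have kept the original rate $T^{-1/4}$. A natural next step is to combine the perturbation argument with localization in order to improve it.

\appendix

\section{Definitions}

\begin{definition}[$\beta$-mixing]\label{def:mix}
The mixing coefficients of $(x_t)$ are
\[
\beta_m=\sup_{t\ge1}\ \EE\sup_{G\in\sigma(x_{t+m},x_{t+m+1},\dots)}\big|\PP(G\,|\,x_1,\dots,x_t)-\PP(G)\big| .
\]
\end{definition}

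If $U$ is a function of $(x_1,\dots,x_t)$ and $U'$ is a function of $(x_{t+m},x_{t+m+1},\dots)$, then for every measurable set $F$,
\begin{equation}\label{eq:tv}
\big|\PP\big((U,U')\in F\big)-(\PP_U\otimes\PP_{U'})(F)\big|\le\beta_m .
\end{equation}
To see this, condition on $x_1,\dots,x_t$ and apply the definition to the section of $F$ at $U$.

\section{Auxiliary Results}

\begin{lemma}[Sauer \cite{Sauer}]\label{lem:sauer}
A family of sets of VC-dimension $d$ has at most $\sum_{j\le d}\binom mj\le(m+1)^d$ distinct traces on any set of $m$ points.
\end{lemma}

The last result is not used in the proofs above. It concerns the coefficient printed in \cite[Appendix A]{ZYLZB}; second-moment coefficients of this type go back to \cite{FMS}.

\begin{proposition}[Second-moment Concentrability]\label{prop:second}
Replace $\kappa(m)$ in Assumption~\ref{as:conc} by $\kappa_2(m)=\sup\|d\mu_m/d\nu\|_\nu$, and call the resulting constant $\phi_2$.
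\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} holds with the $L^1(\mu)$ norm on the left and with $C_0=2\gamma\phi_2/(1-\gamma)^2$.
\item[(b)] Corollary~\ref{cor:original} is false with $\phi_2$ in place of $\phi$, even for one agent and independent data.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\mu_m$ be the law produced by the maximizing actions in \S\ref{sec:prop}. By the Cauchy--Schwarz inequality, $\int M^mf\,d\mu=\int f\,d\mu_m\le\kappa_2(m)\|f\|_\nu$. Use this in place of \eqref{eq:transfer}. The series in Step (iii) becomes $\sum_m m\gamma^{m-1}\kappa_2(m)\le\phi_2/(1-\gamma)^2$, and nothing else changes.

(b) Let $N=B=1$, $\cS=[0,1]$ and $\cA=\{0,1\}$. Every next state is uniform on $\cS$, and action $a$ earns reward $a$. The behavior policy plays $1$ with probability $p\in(0,1/2]$, so the $x_t$ are i.i.d. Take $\mu=\nu$, exact computation, and $\cH=\{(s,a)\mapsto-a,\ (s,a)\mapsto-a/2\}$, which has $d=1$.

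Every $h\in\cH$ has the unique greedy action $0$, and $(\cT h)(s,a)=a$. Hence $E(\cH)=\frac32\sqrt p$. Also $Q_{\pi_K}(s,a)=a$ and $Q^*(s,a)=a+\gamma/(1-\gamma)$, so the left side of the bound always equals $\gamma/(1-\gamma)$. Since all future states are uniform,
\[
\kappa_2(m)^2\le\max_{0\le q\le1}\Big[\frac{q^2}p+\frac{(1-q)^2}{1-p}\Big]=\frac1p .
\]
We may thus take $\phi_2=p^{-1/2}$, which makes $C\,E(\cH)$ a constant multiple of $p^{1/4}$. Fix $\gamma$ and $\delta=1/2$. Choose $p$ small, then the $\epsilon_k^1$ small and $K$ large, and finally $T$ large. The right side becomes arbitrarily small, so the bound fails with probability one.
\end{proof}

\end{document}
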